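\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal detection of relevant changes in a trend\\
under arbitrarily slow polynomial mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change in a trend is called relevant if the trend leaves its average over a reference period by more than a given threshold. The available tests require asymptotically Gaussian partial sums of the errors. We determine the minimax detection boundary when the errors are only stationary and strongly mixing at a rate $k^{-r}$. The exponent $r>0$ is arbitrary, and neither moments nor symmetry are assumed.

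Excursions much shorter than $n^{1/(1+r)}$ cannot be detected, whatever their height. For longer ones the boundary is that of Gaussian white noise, plus a term caused by the reference average. If the trend has smoothness $s>1/2$ in the reference period, alternatives of order $n^{-1/2}$ are detectable if and only if $r\ge 1/(2s+1)$. For a Lipschitz trend this means $r\ge1/3$, far inside the range where the central limit theorem fails. We also find the minimax rates for the maximal deviation and for the time of the first relevant deviation.
\end{abstract}

\section{Introduction}

In climatology and quality control one often asks whether a trend has moved away from its past level by an amount that matters. Consider the time series
\begin{equation}\label{model}
X_i=\mu(i/n)+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
with stationary errors. Fix a reference period $[0,t_0]$, $0<t_0<1$, and put
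\[
\mu_0=\frac1{t_0}\int_0^{t_0}\mu(t)\,dt,\qquad
d_\infty=d_\infty(\mu)=\sup_{t_0<t\le1}|\mu(t)-\mu_0|.
\]
For a threshold $\Delta\ge0$ the hypotheses of interest are
\begin{equation}\label{hyp}
H_0(\Delta):d_\infty\le\Delta\qquad\text{vs}\qquad H_1(\Delta):d_\infty>\Delta .
\end{equation}
\citet{BDH} treat this problem by local linear smoothing. \citet{BD} instead compare the benchmark $\mu_0$ with local means on many scales. Their test detects alternatives of order $n^{-1/2}$, and they also estimate the first time at which the threshold is reached. They assume a strong Gaussian approximation of the partial sums, whose accuracy dictates the smallest scale. Later work adds self-normalization \citep{Bas26} and a time-varying long-run variance \citep{Hei26}, again through Gaussian limits.

Multiscale methods for classical hypotheses have similar requirements. \citet{DS} give the optimal boundary in Gaussian white noise. For time series, \citet{DEV} and \citet{KV} exclude short scales, while \citet{KM} keep them under a sub-Gaussian dependence condition. Robust statistics can remove moment assumptions under short-range dependence \citep{DFW}, and medians of means have been studied for mixing data by \citet{LO} and \citet{LT}.

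It is not clear how much of this is needed for the problem itself. The question matters, because a persistent episode in the noise is the obvious rival explanation for an apparent change. If the strong mixing coefficients decay like $k^{-r}$ with $r<1$, the central limit theorem can fail even for bounded errors \citep{Dav,DMR}. This is the regime of long memory created by shocks of heavy-tailed duration \citep{Parke,MRRS}. Gaussian long memory is known to slow down trend estimation \citep{HH}, and one might expect the same for every $r<1$. This turns out to be false.

\textbf{Our contribution} is the minimax solution of \eqref{hyp} for every $r>0$, without moment assumptions. Let $\mu$ have H\"older smoothness $s>1/2$ on $[0,t_0]$ and be arbitrary afterwards. Up to constants, the smallest detectable excess over $\Delta$ that lasts for $\ell$ observations is
\begin{equation}\label{headline}
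\begin{cases}
\infty, & \ell\le c\,n^{1/(1+r)},\\[2pt]
\sqrt{\dfrac{\log(en/\ell)}{\ell}}+n^{-(1+s)r/(1+r)}, & \ell\ge C\,n^{1/(1+r)}.
\end{cases}
\end{equation}
This is Theorem \ref{thm:main}, which also covers rougher trends and jumps. Slow mixing thus imposes a resolution limit and blurs the benchmark, and it has no other effect on the rate. The table lists the resulting thresholds together with those for two estimation problems.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Problem & Minimax rate & White noise rate iff\\
\midrule
Detecting an excess of length $\ell\asymp n$ & $n^{-1/2}+n^{-\frac{(1+s)r}{1+r}}$ & $r\ge\frac1{2s+1}$\\[4pt]
Estimating $d_\infty$ ($\mu$ smooth on $[0,1]$) & $(\frac{\log n}{n})^{\frac s{2s+1}}+n^{-\frac{sr}{1+r}}$ & $r\ge\frac1{2s}$\\[4pt]
Dating a crossing of order $\kappa>0$ & $n^{-\frac1{2\kappa+1}}+n^{-\frac{(1+s)r}{\kappa(1+r)}}$ & $r\ge\frac{\kappa}{1+\kappa+s+2s\kappa}$\\[4pt]
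Dating a jump across the threshold & $n^{-1}$ & always\\
\bottomrule
\end{tabular}
\end{center}

Our procedures replace the local mean by a mean that is clipped recursively on all scales. On pure noise it converges at the square root rate to a number $\theta$. In general $\theta$ is not the mean of the noise, but it cancels in every comparison with the benchmark. The statistic is also monotone, and it is exactly linear outside a sparse family of blocks. These two properties let it average a varying trend.

Recursive robust averaging appears in the remedian of \citet{RB} and the median pyramids of \citet{DY}. Our variance recursion resembles the doubling argument of \citet{Ib75} for $\rho$-mixing sequences. Confidence regions defined by multiscale conditions on the residuals are used by \citet{DKM}. The length $n^{1/(1+r)}$ is familiar from inequalities for sums of mixing variables \citep{Rio}. Rates as for independent data are known under long-range dependence in some other problems, such as locating a single jump \citep{BWZ} and learning over very large function classes \citep{DM}.

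The results concern rates. We have not optimized constants, and we report no simulations. All proofs are in Section \ref{sec:proofs}.

\section{Multiscale detection under slow mixing}\label{sec:test}

Let $\alpha(k)$ be the supremum of $|\p(E\cap F)-\p(E)\p(F)|$ over $E\in\sigma(\epsilon_i:i\le0)$ and $F\in\sigma(\epsilon_i:i\ge k)$. Fix $\Lambda>0$. For $s>0$ and $k=\lceil s\rceil-1$, let $\F_s(T)$ be the class of functions on $[0,T]$ with
\[
|f^{(k)}(t)-f^{(k)}(t')|\le\Lambda|t-t'|^{s-k}.
\]
Let $\F_0(T)$ be the class of functions with total variation at most $\Lambda$. Every piecewise Lipschitz function belongs to it for some $\Lambda$.

\begin{assumption}\label{ass}
There are constants $r,A,\sigma>0$ and $s\ge0$ such that:
\begin{itemize}
\item[(A1)] $(\epsilon_i)_{i\in\Z}$ is strictly stationary, $\alpha(k)\le Ak^{-r}$ for $k\ge1$, and $\p(|\epsilon_0|>\sigma)\le1/3$.
\item[(A2)] The restriction of $\mu$ to $[0,t_0]$ belongs to $\F_s(t_0)$.
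\end{itemize}
\end{assumption}

The quantile condition only fixes the scale of the noise. The trend is identified up to an additive constant, which does not affect \eqref{hyp}.

Fix an error probability $\delta\in(0,1/4)$. Unless stated otherwise, the constants $c,C>0$ may change from line to line and depend only on $r,A,\sigma,s,\Lambda,t_0,\delta$. All statements hold for $n\ge n_0$, where $n_0$ depends on the same quantities. In particular they are uniform over Assumption \ref{ass}. We write $k_0=\lfloor nt_0\rfloor$ and
\[
\ell_n^*=n^{1/(1+r)},\qquad h_n=\frac{\ell_n^*}{n}=(\ell_n^*)^{-r},\qquad
\gamma_n(\ell)=\sqrt{\frac{\log(en/\ell)}{\ell}} .
\]

\subsection{Recursively clipped means}

Let $m=37$. For an odd integer $L_0$ and a number $b_0>0$ put
\[
L_j=L_0m^j,\qquad b_j=b_0\,m^{j(r-2)/4},\qquad j\ge0 .
\]
The \emph{blocks of level $j$} are the sets $\{(i-1)L_j+1,\dots,iL_j\}$, $i\ge1$. A block of level $j+1$ consists of $m$ blocks of level $j$, its children.

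For a sequence $x$ and a block $v$ of level $0$, let $Z_v(x)$ be the median of $(x_i)_{i\in v}$. Suppose that $v$ has level $j+1$, and that its children have values $z_1,\dots,z_m$ with median $z$. Then we set
\begin{equation}\label{node}
Z_v(x)=\frac1m\sum_{i=1}^m\med(z-b_j,\;z_i,\;z+b_j).
\end{equation}
We call $v$ \emph{clipped} for $x$ if $\max_i|z_i-z|>b_j$. Otherwise $Z_v(x)$ is the ordinary mean of the $z_i$. Blocks of level $0$ always count as clipped.

The map $Z_v$ is nondecreasing in every coordinate and commutes with the addition of constants. Hence
\begin{equation}\label{sandwich}
\min_{i\in v}(x_i-x_i')\le Z_v(x)-Z_v(x')\le\max_{i\in v}(x_i-x'_i).
\end{equation}

\begin{theorem}\label{thm:core}
There are $L_0,b_0,C$, depending only on $r,A,\sigma$, with the following property. For every process satisfying (A1) there are a number $\theta$ and random variables $Y_v$ such that, for all blocks $v$,
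\[
\E(Y_v-\theta)^2\le \frac C{|v|},\qquad
\p(Z_v(\epsilon)\ne Y_v)+\p(v\text{ is clipped for }\epsilon)\le \frac{C}{|v|^{r}} .
\]
In particular, for all $t>0$,
\begin{equation}\label{tail}
\p(|Z_v(\epsilon)-\theta|>t)\le \frac{C}{|v|t^2}+\frac{C}{|v|^{r}} .
\end{equation}
\end{theorem}

From now on $L_0,b_0$ and $\theta$ are as in this theorem. Scanning over many blocks needs better tails than \eqref{tail}, and two rounds of medians provide them.

Let $K\ge1$ be a constant, to be fixed in Theorem \ref{thm:typ}. Let $j_*$ be the first level with $L_{j_*}\ge K\ell_n^*$, and put $c_n=L_{j_*}\asymp\ell_n^*$. Blocks of level at least $j_*$ are called \emph{large}. Put $\lambda=r/(4+4r)$, and let $R$ be the smallest power of $m$ with $R\ge8m/\lambda$.

For a large block $v\subset\{1,\dots,n\}$, let $N_v$ be the largest power of $m$ not exceeding $\max\{1,\lambda\log(en/|v|)\}$. Split $v$ into $R$ equal parts, and each part into $N_v$ equal blocks $u$. Take the median of the $Z_u(x)$ within each part, and let $M_v(x)$ be the median of these $R$ numbers. Then \eqref{sandwich} also holds for $M_v$.

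For the reference period we use
\[
\bar Z(x)=\frac1{k_0}\sum_{i=1}^{k_0}Z_{v(i)}(x),
\]
where $v(i)$ is the block of level $j_*$ inside $\{1,\dots,k_0\}$ that is closest to $i$.

Let $w_j=\min(j+1,\,j_*-j)^2$. We call a vector $x\in\R^{k_0}$ or $x\in\R^n$ \emph{typical} if the blocks within its index range satisfy:
\begin{itemize}
\item[(T1)] $|M_v(x)|\le C_0\gamma_n(|v|)$ for every large block $v$;
\item[(T2)] no large block is clipped, and for each $j<j_*$ at most $C_0w_j\,nL_j^{-1-r}$ blocks of level $j$ are clipped;
\item[(T3)] $|\bar Z(x)|\le C_0n^{-1/2}$.
\end{itemize}

\begin{theorem}\label{thm:typ}
There are constants $K$ and $C_0$ such that, under (A1), the event
\[
\mathcal T_n=\{(\epsilon_i-\theta)_{i\le n}\text{ is typical}\}
\]
has probability at least $1-\delta$.
\end{theorem}

The functions $f$ with typical residuals $X_i-f(i/n)$ therefore form a confidence region for $\mu+\theta$. Its coverage requires no assumption on $\mu$.

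\subsection{The benchmark and the detection boundary}

Choose any $f\in\F_s(t_0)$ for which $(X_i-f(i/n))_{i\le k_0}$ is typical, and put
\[
\hat\mu_0=\frac1{t_0}\int_0^{t_0}f(t)\,dt .
\]
If there is no such $f$, put $\hat\mu_0=0$. For a Lipschitz trend ($s=1$) there is an explicit alternative. Let $\tilde\mu_0$ be the statistic $\bar Z(X)$ computed with the radii $b_j'=b_j+2\Lambda L_{j+1}/n$ in place of $b_j$. Define
\[
\beta_n=\begin{cases}h_n^{1+s}+n^{-s},&s>0,\\ h_n,&s=0,\end{cases}
\qquad\qquad \rho_n(\ell)=\gamma_n(\ell)+\beta_n .
\]
The term $n^{-s}$ is a discretization error, which is negligible for $s\ge1/2$. In Theorems \ref{thm:bench}, \ref{thm:main} and \ref{thm:time} we exclude the borderline case $r=s\le1/2$. In that case the lower bounds remain true, and the upper bounds hold with $\beta_n\log^3n$ in place of $\beta_n$.

\begin{theorem}\label{thm:bench}
Under (A1) and (A2) we have on $\mathcal T_n$
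\[
|\hat\mu_0-\mu_0-\theta|\le C(n^{-1/2}+\beta_n).
\]
If $s=1$, the same holds for $\tilde\mu_0$.
\end{theorem}

For a constant $C_*$ we define the multiscale statistic
\begin{equation}\label{stat}
\hat\Delta=\max_v\big\{|M_v(X)-\hat\mu_0|-C_*\rho_n(|v|)\big\},
\end{equation}
where $v$ runs through the large blocks in $\{k_0+1,\dots,n\}$. We reject $H_0(\Delta)$ if $\hat\Delta>\Delta$. For $s=1$ one may use $\tilde\mu_0$, and the test then takes $O(n)$ operations.

For $1\le\ell\le n-k_0$ and $a>0$, let $H_1(\Delta,\ell,a)$ be the following alternative: there are $\ell$ consecutive indices $i>k_0$ on which either $\mu(i/n)-\mu_0\ge\Delta+a$ throughout, or $\mu(i/n)-\mu_0\le-\Delta-a$ throughout. Our main result is as follows.

\begin{theorem}\label{thm:main}
There are constants $C_*,C,c$ such that the following holds in the model (A1)--(A2), for all $\Delta\ge0$.
\begin{itemize}
\item[(a)] We have $\p(\hat\Delta\le d_\infty)\ge1-\delta$, so the test has level $\delta$. Its power against $H_1(\Delta,\ell,a)$ is at least $1-\delta$ whenever
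\[
\ell\ge C\ell_n^*\quad\text{and}\quad a\ge C\rho_n(\ell).
\]
\item[(b)] Suppose that
\[
\ell\le c\ell_n^*\quad\text{or}\quad a\le c\rho_n(\ell).
\]
Then for every test of $H_0(\Delta)$ against $H_1(\Delta,\ell,a)$, the two maximal error probabilities sum to at least $1-\delta$.
\end{itemize}
\end{theorem}

For a trend that is smooth on the whole interval, the same confidence region gives two-sided inference on $d_\infty$. Let $\hat d=d_\infty(f)$ for any $f\in\F_s(1)$ such that $(X_i-f(i/n))_{i\le n}$ is typical, and let $\hat d=0$ if there is none. Put
\[
H_n=\max\big\{h_n,(\log n/n)^{1/(2s+1)}\big\}.
\]

\begin{theorem}\label{thm:sup}
Let $s>0$. Under (A1), for every $\mu\in\F_s(1)$,
\[
\p(|\hat d-d_\infty|\le CH_n^s)\ge1-\delta .
\]
Conversely, every estimator has error at least $cH_n^s$ with probability at least $1/3$ at some point of this model.
\end{theorem}

\begin{remark}~
\begin{itemize}
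\item[(1)] The lower bounds hold even if the law of the errors is known. When the excess $a$ is bounded, the least favourable errors can be centered and have uniformly bounded exponential moments. The thresholds in the table are therefore caused by dependence, and moment assumptions do not improve them.
\item[(2)] Lemma \ref{lem:burst} shows what goes wrong with ordinary means. The noise can contain a pulse of height one and length of order $\ell_n^*$. This shifts a mean of $\ell\ge\ell_n^*$ observations by an amount of order $\ell_n^*/\ell$. For $r>1$ the shift dominates $\gamma_n(\ell)$ up to the scale $(\ell_n^*)^2/\log n$, essentially the square of the true limit. For $r<1$ it dominates on every scale.
\item[(3)] The calibration uses $r,A,\sigma$, and the benchmark uses $s,\Lambda$. We do not address adaptation to these quantities. The position, length and height of the excursion need not be known.
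\end{itemize}
\end{remark}

\section{The time of the first relevant deviation}\label{sec:time}

Let $\Delta>0$ and $t^*=\inf\{t>t_0:|\mu(t)-\mu_0|\ge\Delta\}$. The estimator of \citet{BD} needs a large minimal scale for gradual changes and a small one for jumps. We show that a single estimator is optimal in both cases, provided that the trend actually crosses the threshold.

Fix $\kappa\ge0$ and $0<\zeta\le\min\{\Delta/2,(1-t_0)/4\}$. In this section and its proof, constants may also depend on $\kappa$ and $\zeta$.
\begin{itemize}
\item[(A3)] We have $t^*\in[t_0+\zeta,1-\zeta]$ and, for one choice of the sign,
\begin{align*}
|\mu(t)-\mu_0|&\le\Delta-\zeta(t^*-t)^\kappa, && t_0<t<t^*,\\
\pm(\mu(t)-\mu_0)&\ge\Delta+\zeta(t-t^*)^\kappa, && t^*\le t\le t^*+\zeta .
\end{align*}
\end{itemize}
With the convention $0^0=1$, the case $\kappa=0$ describes a jump.

Call a block $v\subset\{k_0+1,\dots,n\}$ \emph{flagged} if $|Z_v(X)-\hat\mu_0|>\Delta$. Let $J$ be the last level with $L_J\le n/\log n$. Let $T_J$ be the right endpoint of the first flagged block of level $J$, or $n$ if there is none.

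For $j=J-1,\dots,0$, consider the flagged blocks of level $j$ whose right endpoint is within $4L_{j+1}$ of $T_{j+1}$. Let $T_j$ be the smallest of these endpoints, or $T_{j+1}$ if there is none. Our estimator is $\hat t=T_0/n$. It uses neither $\kappa$ nor $\zeta$.

\begin{theorem}\label{thm:time}
Put $\tau_n=n^{-1/(2\kappa+1)}+\beta_n^{1/\kappa}$ if $\kappa>0$, and $\tau_n=1/n$ if $\kappa=0$.
\begin{itemize}
\item[(a)] Under (A1)--(A3) we have $\p(|\hat t-t^*|\le C\tau_n)\ge1-2\delta$.
\item[(b)] Every estimator has error at least $c\tau_n$ with probability at least $1/3$ at some point of the model (A1)--(A3).
\end{itemize}
\end{theorem}

A crossing can thus be dated far more precisely than the resolution limit $\ell_n^*$ suggests. On the fine scales only a bounded number of blocks is inspected, and these few blocks are unlikely to be hit by a long episode of the noise.

\section{Proofs}\label{sec:proofs}

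We use the covariance inequality of \citet{Ib62}: if $U$ and $V$ are bounded functions of $(\epsilon_i)_{i\le0}$ and $(\epsilon_i)_{i\ge k}$ respectively, then
\[
|\Cov(U,V)|\le4\|U\|_\infty\|V\|_\infty\,\alpha(k).
\]
Two non-adjacent blocks of level $j$ are more than $L_j$ apart.

\subsection{Proof of Theorem \ref{thm:core}}

Put $q=m^{-r/4}<1$ and $\alpha_j=\alpha(L_j)$. Then
\[
b_j=q\sqrt m\,b_{j+1},\qquad b_jq^j=b_0m^{-j/2},\qquad \alpha_j\le AL_0^{-r}q^{4j}.
\]
Let $Z_{j,i}$ be the value of $Z_v(\epsilon)$ on the $i$th block of level $j$. Starting from $\theta_0=0$, define
\[
Y_{j,i}=\med(\theta_j-b_j/2,\;Z_{j,i},\;\theta_j+b_j/2),\qquad\theta_{j+1}=\E Y_{j,1}.
\]
These sequences are stationary in $i$. For a stationary sequence $U$ write
\[
\nu(U)^2=\Var(U_1)+2|\Cov(U_1,U_2)|.
\]
We derive a recursion for
\[
p_j=\p(Y_{j,1}\ne Z_{j,1})\qquad\text{and}\qquad \xi_j=\nu(Y_{j,\cdot})/b_j .
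\]

\emph{Step 1: the truncation probability.}
Call the $i$th block of level $j$ \emph{far} if $|Z_{j,i}-\theta_{j+1}|>b_j/m$. By Chebyshev's inequality this has probability at most $p_j+m^2\xi_j^2$.

Suppose that a block $v$ of level $j+1$ has at most two far children. Then the median $z$ in \eqref{node} is within $b_j/m$ of $\theta_{j+1}$. The children that are not far enter \eqref{node} unchanged, and the others enter with values within $b_j+b_j/m$ of $\theta_{j+1}$. As $\sqrt m>6$, it follows that
\[
|Z_v(\epsilon)-\theta_{j+1}|\le3b_j/m\le b_{j+1}/2 .
\]
So truncation at level $j+1$ requires three far children, and two of these are non-adjacent. Therefore
\begin{equation}\label{rec1}
p_{j+1}\le m^2\big\{(p_j+m^2\xi_j^2)^2+\alpha_j\big\}.
\end{equation}

\emph{Step 2: the variance.}
Let $\bar Y_i$ be the mean of the $Y_{j,\cdot}$ over the children of the $i$th block of level $j+1$. Let $\Gamma_k$ be the lag $k$ covariance of $Y_{j,\cdot}$. For $k\ge2$ we have $|\Gamma_k|\le b_j^2\alpha_j$, so
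\[
\Var(\bar Y_1)\le\frac{m\Gamma_0+2(m-1)|\Gamma_1|}{m^2}+b_j^2\alpha_j,\qquad
|\Cov(\bar Y_1,\bar Y_2)|\le\frac{|\Gamma_1|}{m^2}+b_j^2\alpha_j .
\]
This gives $\nu(\bar Y)^2\le\nu(Y_{j,\cdot})^2/m+3b_j^2\alpha_j$.

Put $D_i=Y_{j+1,i}-\bar Y_i$. Since $|\bar Y_i-\theta_{j+1}|\le b_j$, we have $|D_i|\le b_j+b_{j+1}/2\le7b_{j+1}$. If no child is truncated, all children are within $b_j$ of each other, and the parent is not clipped. Hence
\begin{equation}\label{clipprob}
\p(\text{a given block of level }j+1\text{ is clipped})\le mp_j,\qquad
\p(D_i\ne0)\le mp_j+p_{j+1}.
\end{equation}
Adding $D$ to $\bar Y$ changes the variance and the lag one covariance by at most $2\nu(\bar Y)\|D_1\|_2+\|D_1\|_2^2$ each. Thus $\nu(Y_{j+1,\cdot})\le\nu(\bar Y)+3\|D_1\|_2$. Divide by $b_{j+1}$ and take square roots in \eqref{rec1}. With $C_1=m^3$ we obtain
\begin{equation}\label{rec2}
\begin{aligned}
\xi_{j+1}&\le q\,\xi_j+C_1\big(\sqrt{\alpha_j}+\sqrt{p_j}+\sqrt{p_{j+1}}\big),\\
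\sqrt{p_{j+1}}&\le C_1\big(p_j+\xi_j^2+\sqrt{\alpha_j}\big).
\end{aligned}
\end{equation}

\emph{Step 3: the first level.}
Let $B=6C_1q^{-2}$. Choose $\eta\in(0,1/2]$ with
\[
B\eta\le1,\qquad C_1(1+2B)\eta\le q(1-q).
\]
The proportion of indices $i\le L_0$ with $|\epsilon_i|>\sigma$ has mean at most $1/3$. Its variance is at most $L_0^{-1}(1+2A\sum_{k\le L_0}k^{-r})$, which tends to zero as $L_0\to\infty$. We can therefore fix an odd $L_0$ such that $\p(|Z_{0,1}|>\sigma)\le\eta^4$ and $AL_0^{-r}\le\eta^4$. Put $b_0=3\sigma/\eta$. Then
\[
\sqrt{\alpha_j}\le\eta^2q^{2j},\qquad p_0\le\eta^4,\qquad
\xi_0^2\le\frac{3\E Y_{0,1}^2}{b_0^2}\le\frac{\eta^2}3+\frac{3\eta^4}4\le\eta^2 .
\]

\emph{Step 4: induction.}
We claim that, for all $j$,
\begin{equation}\label{ind}
\xi_j\le\eta q^j(2-q^j),\qquad\sqrt{p_j}\le B\eta^2q^{2j}.
\end{equation}
This holds for $j=0$ by Step 3. If it holds for $j$, then \eqref{rec2} gives
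\begin{align*}
\sqrt{p_{j+1}}&\le C_1(B^2\eta^2+4+1)\eta^2q^{2j}\le B\eta^2q^{2j+2},\\
\xi_{j+1}&\le\eta q^{j+1}(2-q^j)+C_1(1+2B)\eta^2q^{2j}\le\eta q^{j+1}(2-q^{j+1}).
\end{align*}

By \eqref{ind} we have $p_j\le CL_j^{-r}$ and $\Var(Y_{j,1})\le4\eta^2b_0^2m^{-j}\le C/L_j$. Moreover,
\[
|\theta_{j+2}-\theta_{j+1}|=|\E D_1|\le7b_{j+1}(mp_j+p_{j+1})\le Cm^{-j/2}.
\]
So $\theta_j$ converges to a limit $\theta$, and $|\E Y_{j,1}-\theta|\le CL_j^{-1/2}$. Together with \eqref{clipprob} this proves the theorem. At level $0$ the bound on the clipping probability is trivial for $C\ge2L_0^r$. \qed

\subsection{Proof of Theorem \ref{thm:typ}}

\begin{lemma}\label{lem:maj}
Consider $N$ consecutive blocks of length $L$. For each, let an event of probability at most $p\le1$ be given that depends only on the errors in that block. Then more than half of the events occur with probability at most $2^N\{p^{N/4}+N\alpha(L)\}$.
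\end{lemma}

\begin{proof}
If more than half occur, then at least $N/4$ events with indices of the same parity occur. There are at most $2^N$ such index sets. For each of them, repeated use of the definition of $\alpha$ bounds the probability of the intersection by $p^{N/4}+N\alpha(L)$.
\end{proof}

\emph{Condition (T1).}
Let $v$ be large, and put $y=\log(en/|v|)$ and $N=N_v$. Then $\max(1,\lambda y/m)\le N\le y$. The blocks $u$ in the definition of $M_v$ have length
\[
|u|\ge\frac{|v|}{Ry}\ge\frac{\ell_n^*}{R\log(en)} .
\]
Fix $\eta\in(0,1/2)$. By \eqref{tail} there is a constant $C_2$, depending on $\eta$, such that for large $n$
\[
\p\big(|Z_u(\epsilon)-\theta|>C_2\gamma_n(|v|)\big)\le\big(\eta/(2e)\big)^4 .
\]
By Lemma \ref{lem:maj}, the median within one part deviates from $\theta$ by more than $C_2\gamma_n(|v|)$ with probability at most
\[
\eta e^{-N}+2^NN\alpha(|u|)\le2\eta e^{-\lambda y/m}.
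\]
Here we used $2^N\le2(en)^\lambda$ and $(\ell_n^*)^{-r}=n^{-4\lambda}$. They show that the second term is $O(n^{-3\lambda}\log^{1+r}n)$, hence at most $\eta(en)^{-\lambda}$ for large $n$.

A second application of the lemma, to the $R$ parts, gives
\[
\p\big(|M_v(\epsilon)-\theta|>C_2\gamma_n(|v|)\big)\le2^R\big\{2\eta e^{-2y}+RA(|v|/R)^{-r}\big\}.
\]
There are at most $n/L_j$ blocks of level $j$. Summing over the levels with $c_n\le L_j\le n$, we find that (T1) with $C_0\ge C_2$ fails with probability at most $C(\eta+K^{-1-r})$. This $C$ depends neither on $\eta$ nor on $K$.

\emph{Conditions (T2) and (T3).}
Let $\mathcal G$ be the event that every large block $v\subset\{1,\dots,n\}$ is unclipped and satisfies $Z_v(\epsilon)=Y_v$. By Theorem \ref{thm:core},
\[
\p(\mathcal G^c)\le C\sum_{j\ge j_*}nL_j^{-1-r}\le CK^{-1-r}.
\]
The expected number of clipped blocks of level $j$ is at most $CnL_j^{-1-r}$, and $\sum_{j<j_*}1/w_j\le4$. By Markov's inequality, the counts in (T2) fail with probability at most $C/C_0$.

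The blocks of level $j_*$ in $\{1,\dots,k_0\}$ cover a set $\{1,\dots,k_1\}$ with $k_0-k_1<c_n$. This set is the disjoint union of the maximal blocks $u$ that it contains. They are all large, and there are fewer than $m$ of them on each level. On $\mathcal G$ we have
\[
k_0(\bar Z(\epsilon)-\theta)=\sum_u|u|(Y_u-\theta)+(k_0-k_1)(Y_{v(k_0)}-\theta).
\]
The right-hand side has $L^1$ norm at most $Cm\sum_{j:L_j\le n}\sqrt{L_j}\le C\sqrt n$. So the probability that $\mathcal G$ occurs and (T3) fails is at most $C/C_0$.

It remains to choose $\eta$ small, $K$ large, and then $C_0$ large. \qed

\subsection{Proof of Theorem \ref{thm:bench}}

The arguments in this subsection are deterministic.

\begin{lemma}\label{lem:sup}
Let $s>0$ and $T\in\{t_0,1\}$, and let $g$ be a difference of two functions in $\F_s(T)$. Suppose that $x,x'\in\R^{\lfloor nT\rfloor}$ satisfy (T1) and $x_i-x_i'=g(i/n)$. Then $\|g\|_\infty\le CH_n^s$. Moreover, with $\bar s=\min(s,1)$,
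\begin{equation}\label{modulus}
|g(t)-g(t')|\le CH_n^{s-\bar s}|t-t'|^{\bar s}.
\end{equation}
\end{lemma}

\begin{proof}
Take the first level $j\ge j_*$ with $L_j\ge nH_n$. Then $L_j\asymp nH_n$ and $\gamma_n(L_j)\le CH_n^s$. Let $v$ be a block of this level. By \eqref{sandwich} for $M_v$ and the intermediate value theorem, there is a point $t_v$ in the convex hull of $v/n$ with
\[
|g(t_v)|=|M_v(x)-M_v(x')|\le CH_n^s .
\]

Fix $t\in[0,T]$ and put $k=\lceil s\rceil-1$. Using every second block, we find $k+1$ such points within distance $CH_n$ of $t$ and at mutual distances at least $H_n$. By the H\"older condition, the Taylor polynomial of $g$ at $t$ of degree $k$ is bounded by $CH_n^s$ at these points. Lagrange interpolation gives $|g(t)|\le CH_n^s$ and, if $s>1$, also $|g'(t)|\le CH_n^{s-1}$. For $s\le1$, \eqref{modulus} is the H\"older condition itself.
\end{proof}

\emph{The estimator $\hat\mu_0$.}
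On $\mathcal T_n$ the function $\mu+\theta$ has typical residuals, so some $f$ is selected. Put $g=f-\mu-\theta$, $x_i=\epsilon_i-\theta$ and $x_i'=X_i-f(i/n)$ for $i\le k_0$. Both vectors are typical, and $x_i-x'_i=g(i/n)$. We must bound the average of $g$ over $[0,t_0]$.

Let $\osc_vg$ be the range of $g(i/n)$ over $i\in v$, and define
\[
E_v=|v|\big(Z_v(x)-Z_v(x')\big)-\sum_{i\in v}g(i/n).
\]
If $v$ is clipped neither for $x$ nor for $x'$, then $E_v$ is the sum of the $E_u$ over its children. In every case $|E_v|\le|v|\osc_vg$, by \eqref{sandwich}. Blocks of level $0$ count as clipped, so induction gives
\[
|E_v|\le\sum_{u\subset v,\ u\in\mathcal C}|u|\osc_ug ,
\]
where $\mathcal C$ is the set of blocks in $\{1,\dots,k_0\}$ that are clipped for $x$ or for $x'$. For the fewer than $c_n$ indices $i>k_1$ we use \eqref{sandwich} directly. With $I$ the set of the last $2c_n$ indices, we obtain
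\begin{equation}\label{compare}
\Big|\bar Z(x)-\bar Z(x')-\frac1{k_0}\sum_{i\le k_0}g(i/n)\Big|
\le\frac Cn\Big(\sum_{u\in\mathcal C}|u|\osc_ug+c_n\osc_Ig\Big).
\end{equation}
By (T2), all blocks in $\mathcal C$ have level less than $j_*$.

If $s=0$, the oscillations over the blocks of one level sum to at most $2\Lambda$. So the right-hand side of \eqref{compare} is at most $Cc_n/n\le Ch_n$.

If $s>0$, then (T2) and \eqref{modulus} bound it by
\begin{equation}\label{sum}
CH_n^{s-\bar s}\Big(n^{-\bar s}\sum_{j<j_*}w_jL_j^{\bar s-r}+h_n^{1+\bar s}\Big).
\end{equation}
The first term in the parentheses is at most
\[
\begin{cases}
Cn^{-\bar s}c_n^{\bar s-r}\le Ch_n^{1+\bar s},&r<\bar s,\\
Cn^{-\bar s},&r>\bar s,\\
Cn^{-\bar s}\log^3n,&r=\bar s.
\end{cases}
\]
In the last case $\bar s>1/2$ by assumption, so the bound is $O(n^{-1/2})$. Moreover,
\[
H_n^{s-\bar s}h_n^{1+\bar s}\le H_n^{1+s}\le h_n^{1+s}+Cn^{-1/2},
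\]
because $(1+s)/(2s+1)>1/2$. Hence \eqref{sum} is at most $C(n^{-1/2}+\beta_n)$.

Finally, $|\bar Z(x)-\bar Z(x')|\le2C_0n^{-1/2}$ by (T3). The Riemann sum in \eqref{compare} differs from the average of $g$ by at most $Cn^{-\bar s}$ if $s>0$, and by at most $C/n$ if $s=0$. This proves the first claim.

\emph{The estimator $\tilde\mu_0$.}
Let $s=1$, let $Z'_v$ be the statistic with radii $b_j'$, and put $d_v=Z'_v(X)-Z_v(\epsilon)$. We first show that
\begin{equation}\label{dv}
\min_{i\in v}\mu(i/n)-\frac{3\Lambda|v|}n\le d_v\le\max_{i\in v}\mu(i/n)+\frac{3\Lambda|v|}n .
\end{equation}
At level $0$ this follows from \eqref{sandwich}. The map \eqref{node} is monotone, commutes with shifts, and is $1$-Lipschitz in the radius. Since $3L_j+2L_{j+1}\le3L_{j+1}$, \eqref{dv} follows by induction.

Let $v$ have level $j+1$. By \eqref{dv}, the values $d_u$ of its children lie in an interval of length $\Lambda(L_{j+1}+6L_j)/n\le b_j'-b_j$. So if $v$ is not clipped for $\epsilon$, it is not clipped for $X$ with the larger radii, and $d_v$ is the mean of the $d_u$.

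Thus $E_v=|v|d_v-\sum_{i\in v}\mu(i/n)$ is additive at blocks that are not clipped for $\epsilon$, and $|E_v|\le4\Lambda|v|^2/n$ for all blocks. The derivation of \eqref{compare} and \eqref{sum} now applies with $s=\bar s=1$. It bounds $|\tilde\mu_0-\bar Z(\epsilon)-k_0^{-1}\sum_{i\le k_0}\mu(i/n)|$ by $C(n^{-1/2}+\beta_n)$, and (T3) completes the proof. \qed

\subsection{Upper bounds in Theorems \ref{thm:main} and \ref{thm:sup}}

We work on $\mathcal T_n$. Combine (T1), \eqref{sandwich} for $M_v$, Theorem \ref{thm:bench} and $n^{-1/2}\le\gamma_n(|v|)$. For a suitable $C_*$, every large block $v\subset\{k_0+1,\dots,n\}$ then satisfies
\[
\min_{i\in v}\mu(i/n)-\mu_0-C_*\rho_n(|v|)\le M_v(X)-\hat\mu_0\le\max_{i\in v}\mu(i/n)-\mu_0+C_*\rho_n(|v|).
\]
Hence $\hat\Delta\le d_\infty$.

Any $\ell\ge2c_n$ consecutive indices contain a large block $v$ with $|v|\ge\ell/(2m)$, and then $\rho_n(|v|)\le C\rho_n(\ell)$. Under $H_1(\Delta,\ell,a)$ we get $\hat\Delta\ge\Delta+a-2C_*\rho_n(|v|)$. This proves Theorem \ref{thm:main}(a).

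In the setting of Theorem \ref{thm:sup}, Lemma \ref{lem:sup} with $T=1$ gives $\|f-\mu-\theta\|_\infty\le CH_n^s$. Therefore $|\hat d-d_\infty|\le2CH_n^s$. \qed

\subsection{Lower bounds in Theorems \ref{thm:main} and \ref{thm:sup}}\label{sec:lower}

Suppose that a mixture of null distributions and a mixture of alternatives are within $\delta$ in total variation. Then the maximal error probabilities of any test sum to at least $1-\delta$. We use two constructions of such mixtures.

\begin{lemma}\label{lem:burst}
For every $\vartheta>0$ there is $c_1=c_1(\vartheta,\delta,r,A)>0$ with the following property for large $n$. Let $\ell\le c_1\ell_n^*$, and let $(g_i)_{i\in\Z}$ be any real sequence supported on $\{1,\dots,\ell\}$. Let $U$ be uniformly distributed on a finite set $S$ of at least $\vartheta n$ integers. Then there is a process $\epsilon$, independent of $U$ and satisfying (A1), such that the laws of $(\epsilon_i)_i$ and $(\epsilon_i+g_{i-U})_i$ are within $\delta$ in total variation.
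\end{lemma}

\begin{proof}
Let $\omega=1/(\vartheta\delta^2)$. Let $(\Pi_u)_{u\in\Z}$ be independent Poisson variables with mean $\omega/n$, and put
\[
\epsilon_i=\sum_u\Pi_ug_{i-u}.
\]
This process is stationary, and $\p(\epsilon_0\ne0)\le\omega\ell/n\le1/3$ for large $n$.

For $k\ge\ell$ we have $\alpha(k)=0$. For $k<\ell$, at most $\ell$ of the $\Pi_u$ influence both $(\epsilon_i)_{i\le0}$ and $(\epsilon_i)_{i\ge k}$. Setting them to zero makes these two parts independent, and it changes the process with probability at most $\omega\ell/n$. Hence, for small $c_1$,
\[
\alpha(k)\le3\omega\ell/n\le3\omega c_1^{1+r}\ell^{-r}\le Ak^{-r}.
\]

Adding $g_{\cdot-U}$ amounts to increasing $\Pi_U$ by one. The likelihood ratio of the modified Poisson sequence with respect to the original one is $W/\E W$, where $W=\sum_{u\in S}\Pi_u$. Its variance is $1/\E W\le\delta^2$, which gives the claim.
\end{proof}

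The second construction is standard. Independent $\mathcal N(0,\sigma^2/4)$ errors satisfy (A1). Add one of $N$ vectors, chosen uniformly at random, that have disjoint supports and squared norms at most $Q$. The $\chi^2$ divergence of the resulting law from the unperturbed one is at most
\begin{equation}\label{chi}
\big(e^{4Q/\sigma^2}-1\big)/N .
\end{equation}

Fix a smooth nonzero function $\varphi\ge0$ on $\R$ with support in $[0,1]$. Scale it so that its H\"older constant of order $s$, or its total variation if $s=0$, is at most one. The bumps
\[
g_{u,\ell}(t)=\Lambda(\ell/n)^s\varphi\big((nt-u)/\ell\big)
\]
then belong to $\F_s(1)$. We apply Lemma \ref{lem:burst} with $\vartheta=\min(t_0,1-t_0)/2$, and we put $\ell'=\lfloor c_1\ell_n^*\rfloor$.

\medskip
\emph{Proof of Theorem \ref{thm:main}(b).}
Let $\mu^{(a)}$ be $0$ on $[0,t_0]$ and $\Delta+a$ afterwards. The alternatives $H_1(\Delta,\ell,a)$ grow as $a$ decreases, so the terms of $\rho_n(\ell)$ can be treated separately.

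(i) \emph{Short excursions.} Let $\ell\le c_1\ell_n^*$, and let $a$ be arbitrary. Raise the null function $\mu^{(0)}$ by $a$ at the indices $U+1,\dots,U+\ell$, where $U$ is uniform on $\{k_0+1,\dots,n-\ell\}$. The result lies in $H_1(\Delta,\ell,a)$, and Lemma \ref{lem:burst} applies.

(ii) \emph{The term $\gamma_n(\ell)$.} Let $a=c\gamma_n(\ell)$. Raise $\mu^{(0)}$ by $a$ on one of $N=\lfloor(n-k_0)/\ell\rfloor$ disjoint stretches of length $\ell$. We have $en/\ell\le CN$, and $z^p-1\le pz$ for $z\ge1$ and $0<p\le1$. So \eqref{chi} is at most $4Cc^2/\sigma^2$, which is below $\delta^2$ for small $c$.

(iii) \emph{The term $h_n^{1+s}$.} Let $U$ be uniform on $\{0,\dots,k_0-\ell'\}$. The average of $g_{U,\ell'}$ over $[0,t_0]$ is a deterministic number $a\asymp h_n^{1+s}$. The function $\mu^{(a)}$ belongs to $H_1(\Delta,\ell,a)$ for every $\ell$, whereas $\mu^{(a)}+g_{U,\ell'}$ satisfies $H_0(\Delta)$. Lemma \ref{lem:burst} applies.

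(iv) \emph{The term $n^{-s}$.} By (ii) we may assume $0<s<1/2$. Repeat (iii) with the bump replaced by $\Lambda\operatorname{dist}(t,\Z/n)^s$ on $[0,t_0]$. This function lies in $\F_s(t_0)$ and has average $a\asymp n^{-s}$. It vanishes at the design points, so the two laws coincide. \qed

\medskip
\emph{Lower bound in Theorem \ref{thm:sup}.}
We compare $\mu=0$, for which $d_\infty=0$, with a random bump supported in $(t_0,1]$. The bump $g_{U,\ell'}$ with $U$ uniform on $\{k_0+1,\dots,n-\ell'\}$ has $d_\infty\asymp h_n^s$, and Lemma \ref{lem:burst} applies.

Now let $\ell=\lceil n(\log n/n)^{1/(2s+1)}\rceil$. There are $N\asymp n/\ell$ disjoint bumps $c\,g_{u,\ell}$, each with $d_\infty\asymp c(\log n/n)^{s/(2s+1)}$. Here $Q\le Cc^2\log n$, so \eqref{chi} tends to zero for small $c$.

In both cases an estimator defines a test by choosing the nearer of the two values of $d_\infty$. One of its two maximal error probabilities is at least $(1-\delta)/2>1/3$. \qed

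\subsection{Proof of Theorem \ref{thm:time}}

\textbf{Upper bound.}
Put $k^*=nt^*$. Call level $j\le J$ \emph{good} if both of the following hold:
\begin{itemize}
\item no block of level $j$ with right endpoint in $[k^*-5L_{j+1},k^*-L_j]$ is flagged, where for $j=J$ the interval is replaced by $[0,k^*-L_J]$;
\item the block of level $j$ with right endpoint in $[k^*+2L_j,k^*+3L_j)$ is flagged.
\end{itemize}
If the levels $J,\dots,j$ are good, then
\begin{equation}\label{zoom}
k^*-L_j<T_j<k^*+3L_j .
\end{equation}
This is clear for $j=J$. If it holds for $j+1$, the search range at level $j$ contains $[k^*+2L_j,k^*+3L_j)$ and lies to the right of $k^*-5L_{j+1}$. Hence it holds for $j$.

Let $B\ge L_0$ be a large constant, and let $j_1$ be the first level with $L_{j_1}\ge Bn\tau_n$. As $n\tau_n\ge1$, we have $L_{j_1}\le mBn\tau_n$. In particular $j_1<J$ for large $n$.

By (A3), on each block in the definition of a good level the trend is on the correct side of the threshold with margin at least $\zeta(L_j/n)^\kappa$. For $j\ge j_1$, Theorem \ref{thm:bench} shows that on $\mathcal T_n$ the benchmark error is at most a third of this margin. This holds for large $B$ if $\kappa>0$, and for large $n$ if $\kappa=0$.

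By \eqref{sandwich}, such a block is then classified correctly unless $|Z_v(\epsilon)-\theta|$ exceeds a third of the margin. By \eqref{tail}, the latter has probability at most
\[
C\big(n^{2\kappa}L_j^{-1-2\kappa}+L_j^{-r}\big).
\]
At most $5m+2$ blocks are involved on each level $j<J$, and at most $m\log n$ on level $J$. Since $L_{j_1}\ge Bn^{2\kappa/(2\kappa+1)}$, these probabilities sum over $j_1\le j\le J$ to at most
\[
C(B^{-1-2\kappa}+B^{-r})+o(1).
\]
This is at most $\delta$ for large $B$ and $n$.

So \eqref{zoom} holds for $j=j_1$ with probability at least $1-2\delta$. The remaining steps move the estimate by at most $4\sum_{j\le j_1}L_j\le5L_{j_1}$. Hence $|\hat t-t^*|\le8L_{j_1}/n\le C\tau_n$.

\medskip
\textbf{Lower bound.}
Choose $t_1$ within $1/n$ of $(1+t_0)/2$ such that $nt_1-1/2\in\Z$. Let $t_2=t_1+h$ with $h=o(1)$. The interval $[t_1,t_2)$ contains at most $2nh$ design points. Let $\mu_\pm=0$ on $[0,t_0]$, and
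\[
\mu_\pm(t)=\Delta+\begin{cases}
-\zeta(t_2-t)^\kappa,&t_0<t<t_1,\\
\pm\zeta h^\kappa,&t_1\le t<t_2,\\
\zeta(t-t_1)^\kappa,&t\ge t_2 .
\end{cases}
\]
Then $\mu_+$ satisfies (A3) with $t^*=t_1$, and $\mu_-$ satisfies it with $t^*=t_2$. Their squared distance on the design is at most $8\zeta^2nh^{2\kappa+1}$. Take $h=cn^{-1/(2\kappa+1)}$ with small $c$. By \eqref{chi} with $N=1$, the two Gaussian laws are then within $\delta$ in total variation.

Now let $\kappa>0$. Let $g$ be one of the perturbations of the reference period from (iii) and (iv) in Section \ref{sec:lower}, and let $a$ be its average. Define $h$ by $2\zeta h^\kappa=a$. The function $\mu_++a\mathbf 1_{[t_2,1]}$ satisfies (A3) with $t^*=t_1$. Adding $g$ raises the benchmark by $a$, and the resulting function satisfies (A3) with $t^*=t_2$. As before, the two laws are within $\delta$ in total variation.

The largest of the values of $h$ obtained in this way is of order $\tau_n$. (If $s\ge1/2$, the term $n^{-s/\kappa}$ is below $n^{-1/(2\kappa+1)}$.) The reduction to testing used for Theorem \ref{thm:sup} completes the proof. \qed

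\end{document}
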